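# Queueing Subject To Action-Dependent Server Performance: The Utilization Curves Of A Fixed Scheduler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Martins and La determined the least utilization rate of a non-preemptive, action-dependent server when the scheduler is designed for a known arrival rate. We hold a stationary randomized scheduler fixed and ask how its utilization rate can depend on the arrival rate. We give the answer for every server with at least four activity states, at arrival rates below the best service rate of a threshold policy with threshold at least five. For their numerical example, this is the whole stabilizable range. In this range our main theorem has two parts. (i) A function is a uniform limit of utilization curves if and only if it is of Baire class one and its graph lies in the convex hull of the rate pairs of the threshold policies. (ii) At the same time, the rates at which the system is stable and those at which it is transient can be prescribed exactly as any two disjoint $F_\sigma$ sets, and no other pairs occur. In particular, one scheduler can stabilize every rate in the range, be nearly optimal at one rate, and be nearly the worst possible at all others. The proof shows that a memoryless scheduler can use the activity state to test the arrival rate.

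## I. Introduction

This article concerns the discrete-time queue of [1], [2]. Tasks arrive according to a Bernoulli process of rate $\lambda$ and are served without preemption. The probability of completing a task depends on an *activity state*, which tends to rise during work and to fall during rest. Whenever the server is available, a stationary policy $\theta$ looks at the activity state and the queue length and chooses between work and rest. The *utilization rate* $\mathscr U(\lambda,\theta)$ is the long-run fraction of time spent working.

### A. Problem Statements and Comparison to [1]

In [1] the arrival rate is fixed and the policy varies. The infimum $\mathscr U^*(\lambda)$ over stabilizing policies is shown to be non-decreasing, convex and piecewise affine.

Once a scheduler is installed, it is the policy that stays fixed and the load that varies. One might expect a lighter load to remain stable and to keep the server less busy. One might at least expect a small change of load to have a small effect. This leads to two problems.

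**Problem 1.** For a given server, which functions are *utilization curves* $\lambda\mapsto\mathscr U(\lambda,\theta)$ of stationary policies, up to an arbitrarily small uniform error?

**Problem 2.** For a given server, on which sets of arrival rates can one stationary policy make the system stable, null recurrent and transient?

### B. Overview of Main Results and Technical Approach

Suppose that there are at least four activity states, and let $\bar\nu^\dagger$ be the largest service rate of a threshold policy with threshold at least five. Theorem 1 solves both problems jointly on $(0,\bar\nu^\dagger)$. At each single rate, the utilization is confined to the convex hull that appears in [1]. The only constraints that link different rates are topological. No further assumption is made on the completion probabilities or the activity dynamics.

The construction alternates two kinds of policy along the queue-length axis.

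- A *filter* is periodic in the queue length. It makes the queue shrink on one prescribed compact set of rates and grow on another. It perturbs a policy that always rests in the lowest activity state. Such policies can have two recurrent classes [1, Lemma 6], and the design method of [1] excludes them. We connect the two classes by paths whose probabilities peak at chosen arrival rates.
- A *staircase* is a sequence of policies with slowly increasing service rates. It sets the utilization.

The filters determine the recurrence type and select which staircases carry the stationary probability.

### C. Related Literature

Stability is of threshold type in the arrival rate for monotone separable systems [3]. The same holds here if the policy converges, as the queue grows, to one that makes the server chain irreducible [4, Theorem 2.4]. Stationary laws depend continuously on parameters under suitable uniform Lyapunov conditions [5]. Theorem 1 describes what remains without such hypotheses.

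Non-monotone stability is known for networks. Examples are due to Dumas [6], Feige [7] and Ye [8], and Baccelli and Bonald [9] found a fractal stability region under window flow control. These works exhibit particular systems. Here there is one queue and one task class, the server is given in advance, and we characterize all possibilities, including the steady-state performance. We know of no earlier characterization of utilization curves.

Several ideas come from statistics. Cover [10] showed how to decide whether a mean is rational, outside a null set, and Hirschler and Cover [11] did so with a time-varying finite memory. Dembo and Peres [12] identified disjoint $F_\sigma$ sets as the criterion for eventually correct testing. Weighting rare, informative events by small randomization probabilities goes back to Hellman and Cover [13]. Our scheduler has no clock and no memory of its own, so the test must be built from the uncontrollable fluctuations of the queue and the server. The staircase uses the familiar idea that a queue settles where service matches load; see, for example, [14].

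### D. Paper Structure

Section II gives the model and preliminary estimates. Section III states the main theorem and derives it from the constructions of filters (§IV) and staircases (§V). Section VI concludes. The appendices prove three auxiliary lemmas.

## II. Technical Framework and Key Definitions

### A. Stochastic Discrete-Time Framework

A state is $\xi=(s,w,q)$. Here $s\in\{1,\dots,n_s\}$ is the activity state, which we also call the *level*. The component $w$ is $\mathcal A$ (available) or $\mathcal B$ (busy), and $q\ge0$ is the queue length, including the task in service. A busy server has $q\ge1$ and must work. A server with an empty queue must rest.

In each time slot the following events are independent, given the state and the action.

- A task arrives with probability $\lambda\in(0,1)$.
- A working server completes its task with probability $\mu(s)\in(0,1)$ and becomes available. Otherwise it is busy.
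- The level of a working server rises by one with probability $\rho_{s,s+1}$. The level of a resting server falls by one with probability $\rho_{s,s-1}$.

The parameters $\rho$ lie in $(0,1)$, except that $\rho_{1,0}=\rho_{n_s,n_s+1}=0$.

A stationary policy works in state $\xi$ with probability $\theta(\xi)$. It defines a Markov chain $\mathbf X^\theta$, whose queue length $Q_k$ changes by at most one per slot. Let $\Theta_R^+$ be the set of policies with $\theta(1,\mathcal A,q)>0$ for all $q\ge1$.

These policies make $\mathbf X^\theta$ irreducible and aperiodic. Indeed, a run without arrivals leads from any state to $(1,\mathcal A,0)$, which has a self-loop. A single task started at $(1,\mathcal A,1)$ can lead to any state.

**Definition 1.** For $\theta\in\Theta_R^+$, let $\Lambda_S(\theta)$ and $\Lambda_T(\theta)$ be the sets of $\lambda\in(0,1)$ for which $\mathbf X^\theta$ is positive recurrent (*stable*) and transient, respectively. The *utilization curve* of $\theta$ is
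$$\mathscr U(\lambda,\theta)=\sum_\xi\pi(\xi)\theta(\xi),\qquad\lambda\in\Lambda_S(\theta),$$
where $\pi$ is the stationary law.

An $F_\sigma$ set is a countable union of closed sets. A function on $E\subset\mathbb R$ is of *Baire class one* if it is a pointwise limit of continuous functions on $E$. This class is closed under uniform limits, and its members pull open sets back to relatively $F_\sigma$ sets [15, §24].

### B. Reduced Process and Threshold Policies

The *reduced process* of [1] is the server state $(s,w)$ when tasks are always available. For a policy $\phi$ of this process with a unique stationary law, let $\bar\nu^\phi$ and $\bar{\mathscr U}(\phi)$ be its service and utilization rates.

For $1\le\tau\le n_s+1$, the threshold policy $\phi_\tau$ starts a task exactly when $s<\tau$. The rate pair of $\phi_1$ is $(0,0)$. Let $e_s$ be the mean duration of a task started at level $s$. Let $t_s$ be $e_s$ plus the mean rest then needed to return to level $s$. By renewal reward,
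$$\big(\bar\nu^{\phi_{s+1}},\bar{\mathscr U}(\phi_{s+1})\big)=(1/t_s,\;e_s/t_s).\tag{1}$$

**Definition 2.** Let $\mathbb H$ be the convex hull of the rate pairs of the threshold policies, and put $\bar\nu^*=\max_\tau\bar\nu^{\phi_\tau}$. When $n_s\ge4$, put
$$\bar\nu^\dagger=\max_{5\le\tau\le n_s+1}\bar\nu^{\phi_\tau}.$$

The lower boundary of $\mathbb H$ is $\mathscr U^*$ [1, Corollary 1 and §IV-A]. We write $\mathscr U^{\max}$ for its upper boundary. The next fact is implicit in [1].

**Proposition 1.** If $\theta\in\Theta_R^+$ and $\lambda\in\Lambda_S(\theta)$, then $\lambda<\bar\nu^*$ and $(\lambda,\mathscr U(\lambda,\theta))\in\mathbb H$.

*Proof.* Let $\sigma_s$ be the long-run rate of task starts at level $s$. Then $\lambda=\sum_s\sigma_s$ and $\mathscr U=\sum_s\sigma_se_s$.

Moves from level $i-1$ to level $i$ are as frequent as the reverse moves. So the probability of resting at level $i\ge2$ is
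$$\frac1{\rho_{i,i-1}}\sum_{s<i}\sigma_s\,P(\text{a task started at level }s\text{ ends at a level}\ge i).$$
These probabilities sum to $\sum_s\sigma_s(t_s-e_s)$. Rest at level 1 has positive probability, so $\sum_s\sigma_st_s<1$. Both claims follow from (1), with weights $\sigma_st_s$. ∎

### C. Rules and Blocks

Let $\psi(s,q)\in[0,1]$ be defined for all $q\in\mathbb Z$ and periodic in $q$. Its *free chain* has the dynamics above, except that the queue length ranges over $\mathbb Z$ and an available server always works with probability $\psi(s,q)$. Reducing $q$ modulo the period gives the finite *folded chain*.

**Definition 3.** We call $\psi$ a *rule* if $\psi(1,\cdot)>0$ and its folded chain is irreducible. Let $\nu^\psi(\lambda)$ be the stationary completion rate of that chain. The rule *drains* at $\lambda$ if $\nu^\psi(\lambda)>\lambda$, and it *fills* if $\nu^\psi(\lambda)<\lambda$. For integers $0\le x<y$, a policy $\theta$ *follows $\psi$ on the block* $(x,y]$ if $\theta(s,\mathcal A,q)=\psi(s,q)$ for $x<q\le y$.

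When $\mathbf X^\theta$ is recurrent, $\pi$ denotes an invariant measure, possibly infinite, and $p(q)=\pi(Q=q)$. Appendix A proves the next two lemmas. Their inequalities remain true when $K$ is increased.

**Lemma 1.** Let $\psi$ be a rule and let $J\subset(0,1)$ be compact. There is a constant $K$ such that the free chain has the following properties, for all $\lambda\in J$ and all initial states.

(a) In each slot the queue grows with probability at least $\lambda(1-\max_s\mu(s))\ge1/K$. With probability at least $1/K$, its first change is a decrease.

(b) If $\psi$ drains throughout $J$, then $Q_k\to-\infty$ almost surely, and for all $L\ge0$,
$$P\big(\sup\nolimits_kQ_k\ge Q_0+L\big)\le Ke^{-L/K},\qquad P\big(\sup\nolimits_kQ_k=Q_0\big)\ge1/K.$$

(c) If $\psi$ fills throughout $J$, the conclusions of (b) hold for $-Q_k$.

**Lemma 2.** Let $\psi$ and $J$ be as above. There is a constant $K$ with the following property. Suppose that $\theta\in\Theta_R^+$ follows $\psi$ on $(x,y]$ and that $\mathbf X^\theta$ is recurrent at $\lambda\in J$. Then for $q,q'\in[x,y]$:

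(a) $p(q)\le K^{|q-q'|}p(q')$ and $p(q)\le K\big(p(x)+p(y)\big)$.

(b) If $\psi$ drains throughout $J$, then $p(q)\le Ke^{-(q-x)/K}p(x)$.

(c) If $\psi$ fills throughout $J$, then $p(q)\le Ke^{-(y-q)/K}p(y)$.

## III. Main Results

**Theorem 1.** Let a server with $n_s\ge4$ be given. Let $E,T\subset(0,\bar\nu^\dagger)$ and $f:E\to\mathbb R$. The following are equivalent.

(i) For every $\delta>0$ there is $\theta\in\Theta_R^+$ such that
$$\Lambda_S(\theta)\cap(0,\bar\nu^\dagger)=E,\qquad\Lambda_T(\theta)\cap(0,\bar\nu^\dagger)=T,$$
and $|\mathscr U(\lambda,\theta)-f(\lambda)|\le\delta$ for all $\lambda\in E$.

(ii) $E$ and $T$ are disjoint $F_\sigma$ sets, $f$ is of Baire class one, and the graph of $f$ lies in $\mathbb H$.

When (ii) holds, the policy in (i) can also be made transient on $[\bar\nu^\dagger,1)$.

The proof uses Theorem 2 of §IV, Theorem 3 of §V, and the following lemma, which is proved in Appendix B.

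**Lemma 3.** Assume (ii), let $\delta>0$, and put $T'=T\cup[\bar\nu^\dagger,1)$. For each $i\ge1$ there exist

- disjoint compact sets $G_i\subset(0,\bar\nu^\dagger)$ and $C_i\subset(0,1)$, with $C_i\ne\emptyset$,
- a compact interval $J_i\subset(0,\bar\nu^\dagger)$, and
- a continuous function $g_i$ on $(0,\bar\nu^*)$ with graph in $\mathbb H$,

such that the following hold.

(a) Each $\lambda\in E$ lies in $G_i$ for all large $i$. Each $\lambda\in T'$ lies in $C_i$ for all large $i$. Every other $\lambda\in(0,1)$ lies in infinitely many $G_i$ and in infinitely many $C_i$.

(b) Each $\lambda\in E$ has an index $i^*$ such that $\lambda\in J_i$ and $|g_i(\lambda)-f(\lambda)|\le\delta$ for all $i\ge i^*$, and either $i^*=1$ or $\lambda\in C_{i^*-1}$.

*Proof of Theorem 1.* **(i) implies (ii).** Let $\theta\in\Theta_R^+$, and let $r_k(\lambda)$ be the probability that the return time to $(1,\mathcal A,0)$ exceeds $k$. It is a polynomial in $\lambda$. Therefore
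$$\Lambda_S(\theta)=\bigcup_N\bigcap_n\Big\{\sum_{k\le n}r_k\le N\Big\},\qquad\Lambda_T(\theta)=\bigcup_N\bigcap_k\{r_k\ge1/N\}$$
are $F_\sigma$ sets, and they are disjoint.

From a fixed initial state, the probability of working at time $k$ is also a polynomial in $\lambda$. By aperiodicity it converges to $\mathscr U(\lambda,\theta)$ on $\Lambda_S(\theta)$. So every utilization curve is of Baire class one, and its graph lies in the closed set $\mathbb H$ by Proposition 1. Both properties pass to uniform limits.

**(ii) implies (i).** It suffices to achieve error $3\delta$.

*Step 1: The policy.* Take the objects of Lemma 3. Theorem 2 gives a rule $\psi_i$ that drains on $G_i$ and fills on $C_i$. Theorem 3, applied to $(J_i,g_i,\delta)$, gives a staircase $\Sigma_i$ consisting of $N_i$ rules. Choose $K_i\ge N_i$ large enough to serve as the constant in each of the following:

- Theorem 3, for $\Sigma_i$.
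- Parts (b) and (c) of Lemmas 1 and 2, for $\psi_i$ on $G_i$ and on $C_i$ respectively.
- Part (a) of both lemmas, for all rules in $\Sigma_1,\psi_1,\dots,\Sigma_i,\psi_i$, on $\bigcup_{l\le i}(J_l\cup G_l\cup C_l)$.

The policy has stages $j=j_0,j_0+1,\dots$, where $j_0\ge\max(K_1,2)$ is fixed below. Let $i(j)$ start at 1 and tend to infinity with increments in $\{0,1\}$, slowly enough that $K_{i(j)}\le j$. We may then use $K=j$ at stage $j$.

Put $y_{j_0-1}=0$. Stage $j$ has two parts:

1. the staircase $\Sigma_{i(j)}$, with blocks of length $j^4$, on $(y_{j-1},x_j]$;
2. the rule $\psi_{i(j)}$ on a block $(x_j,y_j]$ of length $L_j=2^{j^2}$.

This defines $\theta\in\Theta_R^+$. Staircase $j$ has length at most $j^5$, so $x_j\le2L_{j-1}=4^{1-j}L_j$ when $j_0$ is large. We can therefore fix $j_0$ so that, for all $j\ge j_0$,
$$(x_j+1)\,j^{x_j+1}e^{-(L_j-1)/j}\le2^{-j},\tag{2}$$
$$j\,(j+1)^{(j+1)^5+5}e^{-L_j/j}\le2^{-j},\tag{3}$$
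$$j^2L_je^{-j^3}\le\delta.\tag{4}$$
Below, to *hit* $q$ means to reach queue length $q$. By irreducibility, the chain leaves every finite set almost surely.

*Step 2: Transience on $T'$.* Suppose that $\lambda\in C_{i(j)}$ for all $j\ge j_1$. For such $j$, let $h_j$ be the largest probability, over states with $Q=y_j$, of hitting $x_j$ before $y_{j+1}$.

By Lemma 1(c), the chain hits $x_j$ before $y_j+1$ with probability at most $je^{-L_j/j}$. From $y_j+1$ it can climb straight to $x_{j+1}+1$ and then reach $y_{j+1}$ without leaving that block. By Lemma 1(a) and (c), this has probability at least $c_j=(j+1)^{-(j+1)^5-1}$. Hence
$$h_j\le je^{-L_j/j}+(1-c_j)h_j,$$
and (3) gives $h_j\le2^{-j}$. Since $\sum_{j\ge j_1}h_j<1$, the chain started at $y_{j_1}$ avoids $x_{j_1}$ forever with positive probability. It is transient.

*Step 3: Recurrence off $T'$.* Suppose that $\lambda\in G_{i(j)}$. Let $h_j'$ be the largest probability, over states with $1\le Q\le x_j$, of hitting $y_j$ before 0.

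By Lemma 1(a), the queue empties before it ever grows with probability at least $j^{-x_j}$. By Lemma 1(b), from $x_j+1$ it hits $y_j$ before $x_j$ with probability at most $je^{-(L_j-1)/j}$. Hence
$$h_j'\le(1-j^{-x_j})\big(je^{-(L_j-1)/j}+h_j'\big),$$
and (2) gives $h_j'\le2^{-j}$. If $\lambda\notin T'$, this holds for infinitely many $j$. The chain then returns to the finite set $\{Q=0\}$ almost surely, so it is recurrent.

*Step 4: Null and positive recurrence.* Let $\lambda\notin T'$. Whenever $\lambda\in C_{i(j)}$, Lemma 2(a), Lemma 2(c) and (2) give
$$\pi(Q\le x_j)\le(x_j+1)j^{x_j}p(x_j)\le2^{-j}p(y_j).\tag{5}$$
If $\lambda\notin E$, then $p(y_j)\ge2^jp(0)$ infinitely often, and the chain is null recurrent.

Let $M_j$ and $M_j'$ be the $\pi$-masses of $(y_{j-1},x_j]$ and $(x_j,y_j]$. Whenever $\lambda\in G_{i(j)}$, Lemma 2(b) gives
$$M_j'\le j^2M_j,\qquad p(y_j)\le je^{-L_j/j}M_j.$$
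Lemma 2(a) and (3) then give
$$M_{j+1}\le(j+1)^{(j+1)^5+5}p(y_j)\le2^{-j}M_j.$$
If $\lambda\in E$, these bounds hold for all large $j$, so $\pi$ is finite. Thus $\Lambda_S(\theta)=E$ and $\Lambda_T(\theta)=T'$.

*Step 5: The utilization curve.* Let $\lambda\in E$ and normalize $\pi$. Take $i^*$ from Lemma 3(b), and let $j^*$ be the first stage with $i(j^*)=i^*$. Let $W_j$ be the stationary probability of working with $y_{j-1}<Q\le x_j$. For $j\ge j^*$, Theorem 3 and Lemma 3(b) give
$$p(y_{j-1})+p(x_j)\le je^{-j^3}M_j,\qquad|W_j-f(\lambda)M_j|\le2\delta M_j.\tag{6}$$

For every stage $j\ge j^*-1$, Lemma 2(a) gives
$$M_j'\le jL_j\big(p(x_j)+p(y_j)\big).\tag{7}$$
We also have
$$\pi(Q\le y_{j^*-1})\le j^*L_{j^*}\,p(y_{j^*-1}).$$
This is trivial if $j^*=j_0$. Otherwise $\lambda\in C_{i(j^*-1)}$, and it follows from (5) and (7) at stage $j^*-1$.

By (4), (6) and (7), the probability outside the staircases of stages $j\ge j^*$ is therefore at most
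$$\sum_{j\ge j^*}jL_j\big(p(y_{j-1})+p(x_j)\big)\le\sum_{j\ge j^*}j^2L_je^{-j^3}M_j\le\delta.$$
Both $\theta$ and $f$ take values in $[0,1]$. Summing the second inequality of (6) now gives $|\mathscr U(\lambda,\theta)-f(\lambda)|\le3\delta$. ∎

Combining Theorem 1 with Proposition 1 gives the following.

**Corollary 1.** If some threshold $\tau\ge5$ attains $\bar\nu^*$, then the sets $\Lambda_S(\theta)$, $\theta\in\Theta_R^+$, are exactly the $F_\sigma$ subsets of $(0,\bar\nu^*)$.

Call $\theta$ *$\delta$-optimal at $\lambda$* if it is stable there and $\mathscr U(\lambda,\theta)\le\mathscr U^*(\lambda)+\delta$.

**Corollary 2.** Let $n_s\ge4$, $\lambda_0\in(0,\bar\nu^\dagger)$ and $\delta>0$. Each of the following behaviors on $(0,\bar\nu^\dagger)$ is exhibited by some stationary policy.

(a) It is stable at every rate and $\delta$-optimal at $\lambda_0$, but its utilization is at least $\mathscr U^{\max}(\lambda)-\delta$ at every $\lambda\ne\lambda_0$.

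(b) It is $\delta$-optimal at $\lambda_0$ and transient at every other rate.

(c) It is $\delta$-optimal at every rational rate, null recurrent at every Liouville number, and transient at all remaining rates.

*Proof.* Changing a continuous function at one point leaves it in Baire class one, which gives (a). A point and its complement are both $F_\sigma$, which gives (b). The rationals are $F_\sigma$. So are the irrational numbers that are not Liouville, since they form the union over $k$ of the closed sets
$$\{\lambda:|\lambda-u/v|\ge1/(kv^k)\text{ for all integers }u\text{ and }v\ge1\}.$$
This gives (c). ∎

**Remark 1 (The example of [1]).** In [1, Example 1], $\bar\nu^*=0.3$ is attained at $\tau=5$, so Theorem 1 covers every stabilizable rate. By Corollary 2(a), one policy stabilizes all of $(0,0.3)$, has utilization below $0.25$ at $\lambda=0.1$, and has utilization above $0.95$ at every other rate in $[0.05,0.13]$.

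**Remark 2 (What cannot happen).** The necessity argument applies to every server. The irrationals of an interval are not $F_\sigma$, so no policy in $\Theta_R^+$ is stable at all its rationals and transient at all its irrationals. By Baire's theorem, a policy in $\Theta_R^+$ that is stable on an interval has a utilization curve with a dense set of continuity points there.

## IV. Filters: Testing the Arrival Rate Without Memory

**Theorem 2.** Let $n_s\ge4$. Let $G\subset(0,\bar\nu^\dagger)$ and $C\subset(0,1)$ be disjoint compact sets, with $C\ne\emptyset$. There is a rule that drains throughout $G$ and fills throughout $C$. The periodic policy that follows this rule at all $q\ge1$ is stable on $G$ and transient on $C$.

### A. Paths Whose Probabilities Peak at a Chosen Rate

Consider a server that works without interruption, with the queue length ranging over $\mathbb Z$. Starting at level 3, let $a(\lambda)$ be the probability that the queue reaches $Q_0+1$ while the level is still 3. Starting at level 2, let $b(\lambda)$ be the probability that it reaches $Q_0-1$ while the level is still 2. By the strong Markov property, the corresponding probabilities for $Q_0+u$ and $Q_0-v$ are $a^u$ and $b^v$.

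**Lemma 4.** For $G$ and $C$ as in Theorem 2 and any $\epsilon>0$, there is a finite sum
$$R(\lambda)=\sum_{i=1}^I\gamma_i\,a(\lambda)^{u_i}b(\lambda)^{v_i},$$
with $\gamma_i>0$ and integers $u_i,v_i\ge1$, such that $R\le\epsilon$ on $G$ and $R\ge1/\epsilon$ on $C$.

*Proof.* Put $c=1-\rho_{2,3}$ and $\mu=\mu(2)$. Then $0<b\le c<1$, and conditioning on the first slot gives
$$b=c\,(1-\lambda+\lambda b)\big(\mu+(1-\mu)b\big).$$
Solving for the odds of an arrival,
$$\frac\lambda{1-\lambda}=\frac{c\mu}{1-c\mu}\cdot\frac{1-k_1b}{b\,(1-k_2b)},\qquad k_1=\frac{1-c+c\mu}{c\mu},\quad k_2=\frac{c-c\mu}{1-c\mu}.$$
Here $0<k_2<1<k_1$, and positivity of the odds forces $k_1b<1$. With $z=\log\frac\lambda{1-\lambda}$ and $\beta=\log b$, we obtain
$$z=\text{const}-\beta-\sum_{n\ge1}\frac{k_1^n-k_2^n}{n}\,e^{n\beta}.$$
The first and second derivatives of the right side are negative. Hence $\log b$ is a smooth, strictly concave function of $z$ with negative derivative.

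The equation for $a$ has the same form, with $(\lambda,\mu,c)$ replaced by $(1-\lambda,\,1-\mu(3),\,1-\rho_{3,4})$. Hence $\log a$ is strictly concave in $z$ with positive derivative.

Fix $\lambda_0\in C$. Some combination of $\log a$ and $\log b$ with positive coefficients has zero derivative at $\lambda_0$, and so has its unique maximum there. Its value at $\lambda_0$ strictly exceeds its maximum on the compact set $G$. This persists for nearby rational coefficients.

Clearing denominators and scaling gives a function $\gamma a^ub^v$ that is below 1 on $G$ and above 1 near $\lambda_0$. By compactness, finitely many such functions $R_1,\dots,R_I$ satisfy $\max_iR_i>1$ on $C$. Take $R=\sum_iR_i^n$ with $n$ large. ∎

### B. Proof of Theorem 2

Choose $m\ge4$ with $1/t_m=\bar\nu^\dagger$. Throughout, $\lambda\in G\cup C$. The letter $\kappa$ denotes a constant that may grow from line to line but depends only on the server and on $G\cup C$. We choose, in this order, a small $\epsilon$, the sum $R$ of Lemma 4, a large integer $d$, and a small $r>0$.

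*The rule.* By default, an available server works with probability $r$ at level 1, always works at levels $2,\dots,m$, and always rests above level $m$. The period is $Id$. For $i=1,\dots,I$ put $q_i=id$, and make the following exceptions, which we call *test $i$*.

| Queue length modulo $Id$ | Level | Probability of rest |
|---|---|---|
| $q_i$ | $m$ | $Id\,\gamma_i\,r$ |
| $q_i$ | $4,\dots,m-1$ (if any) | $1/2$ |
| $q_i+u_i$ | $3$ | $1/2$ |
| $q_i+u_i-v_i$ | $2$ | $1/2$ |

Divide time into *cycles* at the visits of the server to $(m,\mathcal A)$. A cycle that begins with work has mean length $t_m$ and completes exactly one task. The law of its queue increment does not depend on the queue length, and it gives positive probability to $-1$. A cycle that begins with rest at $q_i$ is a *trial* of test $i$. Let $P_i(\lambda)$ be the probability that such a trial reaches level 1.

*Length of a trial.* At levels $2,\dots,m-1$, the level rises in each slot with probability at least $\frac12\min_{s<n_s}\rho_{s,s+1}$. So from any of these levels the server climbs straight to level $m$ with probability at least $1/\kappa$. The length $\zeta$ of a stay in this range of levels therefore satisfies
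$$P(\zeta\ge k)\le\kappa e^{-k/\kappa}.\tag{8}$$
For the same reason, the mean number of stays at level 1 in a trial is at most $\kappa P_i$.

A stay at level 1 begins with an available server. Its mean length lies between $1/r$ and $1/(r\rho_{1,2})$, and it contains $1/\rho_{1,2}$ working slots on average. Once the level is back at $m$, the cycle ends within mean time $t_m$. Hence
$$P_i/r\le\mathbb E[\text{length of a trial of test }i]\le\kappa(1+P_i/r),\tag{9}$$
and a trial completes at most $\kappa$ tasks on average.

*Probability of reaching level 1.* We claim that, for $d$ large,
$$\kappa^{-1}a^{u_i}b^{v_i}\le P_i\le\kappa\,a^{u_i}b^{v_i}.\tag{10}$$
First suppose that the copy of test $i$ at which the trial starts is the only exception to the default.

For the lower bound, consider these successive events.

1. The server rests down to level 3 with no arrival.
2. The queue rises to $q_i+u_i$ at level 3. The server is then busy.
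3. A completion and an arrival coincide, with no change of level.
4. The server rests and falls to level 2 with no arrival.
5. The queue falls by $v_i$ at level 2. The server is then available.
6. The server rests and falls to level 1.

Events 2 and 5 have probabilities $a^{u_i}$ and $b^{v_i}$. Each of the others has probability at least $1/\kappa$.

For the upper bound, stop the trial when it leaves levels $2,\dots,m-1$. Level 3 is entered from above only at queue length $q_i$ or $q_i+1$. To reach level 2, the queue must hit $q_i+u_i$ during one such stay at level 3. Each stay does so with probability at most $a^{u_i-1}$, and by (8) the mean number of stays is at most $\kappa$.

Likewise, each stay at level 2 begins at $q_i+u_i$ or $q_i+u_i+1$. It hits $q_i+u_i-v_i$ with probability at most $b^{v_i}$. Given that level 2 is reached, the mean number of these stays is at most $\kappa$, by the Markov property and (8). Since $a$ is bounded below on $G\cup C$, the upper bound follows.

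Now restore the other tests. For large $d$, they can affect $P_i$ only if the first stay in levels $2,\dots,m-1$ lasts at least $d/2$ slots. By (8), this probability tends to zero uniformly in $\lambda$ and $r$. The lower bound just proved is bounded away from zero on $G\cup C$ and does not depend on $d$. This proves (10).

*Service rate.* Take $r$ small enough that every $Id\,\gamma_ir<1$. Every state of the folded chain leads to $(m,\mathcal A,q_1)$ and then, through a trial, to level 1. From there one task can lead to any state. So we have defined a rule $\psi$.

Let $\omega$ be the stationary law of the queue length modulo $Id$ at the starts of cycles. As $r\to0$, the transition matrix of this embedded chain converges, uniformly in $\lambda$, to that of an irreducible random walk on $\mathbb Z/Id\,\mathbb Z$. By compactness, $\omega$ converges to the uniform law uniformly on $G\cup C$. For small $r$, the fraction of cycles that are trials of test $i$ thus lies between $\gamma_ir/2$ and $2\gamma_ir$.

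The mean number of completions per cycle is $1+O(r)$. By (9) and (10), the mean cycle length $\bar t$ satisfies
$$R(\lambda)/\kappa\le\bar t\le t_m+\kappa R(\lambda)+O(r),$$
and $\nu^\psi(\lambda)=(1+O(r))/\bar t$. The error terms are uniform in $\lambda$.

Since $\kappa$ does not depend on $\epsilon$, we may choose $\epsilon$ at the outset so that $\lambda(t_m+\kappa\epsilon)<1$ on $G$ and $\lambda>\kappa\epsilon$ on $C$. For small $r$, the rule then drains on $G$ and fills on $C$.

Finally, consider the periodic policy. On $C$ it is transient by Lemma 1(c). On $G$ it is recurrent by Lemma 1(b), and its invariant measure is finite by Lemma 2(b). ∎

## V. Staircases: Setting the Utilization Rate

The result of this section holds for every server.

**Theorem 3.** Let $g$ be continuous on $(0,\bar\nu^*)$ with graph in $\mathbb H$. Let $J\subset(0,\bar\nu^*)$ be a compact interval, and let $\delta>0$. There exist a finite sequence of rules of period one, called a *staircase*, and a constant $K$ with the following property.

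Suppose that $\theta\in\Theta_R^+$ follows these rules, in order, on consecutive blocks of length $L\ge K$ with union $(x,y]$. Suppose also that $\mathbf X^\theta$ is recurrent at $\lambda\in J$. Put
$$M=\pi(x<Q\le y),\qquad W=\sum_{\xi:\,x<q\le y}\pi(\xi)\theta(\xi).$$
Then
$$p(x)+p(y)\le Ke^{-L/K}M,\qquad|W-g(\lambda)M|\le\delta M.$$

*Proof.* *A continuous family of policies.* The stationary state-action laws of the reduced process form a convex set on which the service and utilization rates are linear [1, §II], [16, Chapter 4]. Every point of $\mathbb H$ is therefore the rate pair of such a law.

Choose laws for finitely many points on the graph of $g$ over a neighborhood of $J$, and interpolate linearly. Then mix in, with a small fixed weight, the law of the policy that tosses a fair coin whenever the server is available. This makes every admissible state-action pair have positive probability. The conditional probabilities of work then define irreducible policies with these stationary laws.

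If the grid is fine and the weight is small, we obtain a continuous family $\varphi_\nu$, $\nu\in[\nu_-,\nu_+]$, with $J\subset(\nu_-,\nu_+)$ and
$$\bar\nu^{\varphi_\nu}=\nu,\qquad|\bar{\mathscr U}(\varphi_\lambda)-g(\lambda)|\le\delta/2\quad(\lambda\in J).$$

Let $\bar P^\phi$ denote the transition matrix of the reduced process under $\phi$. As in [1, Lemma 2], choose $V_\nu$, vanishing at $(1,\mathcal A)$, with
$$\varphi_\nu+\bar P^{\varphi_\nu}V_\nu-V_\nu=\bar{\mathscr U}(\varphi_\nu).\tag{11}$$
By continuity, $|V_\nu|\le\bar V$ for some constant $\bar V$.

Take an equally spaced grid $\nu_-=\nu_1<\dots<\nu_N=\nu_+$. Let its mesh $\eta$ be so small that $J\subset[\nu_-+\eta,\nu_+-\eta]$ and
$$(1+2\bar V)\,\|\varphi_\nu-\varphi_{\nu'}\|_\infty\le\delta/4\quad\text{whenever }|\nu-\nu'|\le2\eta.\tag{12}$$
The staircase is $\varphi_{\nu_1},\dots,\varphi_{\nu_N}$.

*Concentration.* Rule $i$ fills on the compact set $\{\lambda\in J:\nu_i\le\lambda-\eta\}$ and drains on $\{\lambda\in J:\nu_i\ge\lambda+\eta\}$. Given $\lambda\in J$, let $i_-$ be the last index of the first kind and $i_+$ the first index of the second kind. Both exist.

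Apply Lemma 2(c) to blocks $i_-,\dots,1$ and Lemma 2(b) to blocks $i_+,\dots,N$. It follows that $p(x)+p(y)$, together with the mass of all blocks other than $i_-,\dots,i_+$, is at most $K'e^{-L/K'}M$. The constant $K'$ does not depend on $\lambda$, $L$ or $\theta$. This proves the first inequality.

*Utilization.* Apply invariance of $\pi$ to the finitely supported function $V_\lambda(s,w)\mathbf 1\{x<q\le y\}$. The upward and downward flows across each end of $(x,y]$ are equal, and they are at most $p(x)$ and $p(y)$ respectively. Hence
$$\Big|\sum_{\xi:\,x<q\le y}\pi(\xi)\big(\bar P^{\theta(\cdot,q)}V_\lambda-V_\lambda\big)(s,w)\Big|\le2\bar V\big(p(x)+p(y)\big).$$

In (11) with $\nu=\lambda$, replacing $\varphi_\lambda$ by $\theta(\cdot,q)$ changes the left side by at most $(1+2\bar V)\|\theta(\cdot,q)-\varphi_\lambda\|_\infty$. By (12), this is at most $\delta/4$ on blocks $i_-,\dots,i_+$. Summing against $\pi$ gives
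$$|W-\bar{\mathscr U}(\varphi_\lambda)M|\le\Big(\frac\delta4+(1+4\bar V)K'e^{-L/K'}\Big)M.$$
The second inequality follows when $L\ge K$ and $K$ is large. ∎

## VI. Conclusions

For servers with at least four activity states and arrival rates below $\bar\nu^\dagger$, we determined the possible recurrence behavior of a fixed stationary scheduler exactly, and its possible utilization curves up to uniform approximation. Near-optimality at the design load implies nothing about any other single load in this range, however close.

The policies of Theorem 1 are built for this purpose and can hold extremely long queues. The linear-programming policies of [1] do stabilize all lighter loads [1, Proposition 1]. Our results show that such robustness comes from their special form, and that periodic dependence on the queue length can already destroy it.

We have not settled servers with two or three activity states, or the rates in $[\bar\nu^\dagger,\bar\nu^*)$ when that interval is nonempty.

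## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* (a) An arrival without a completion increases the queue, under any policy. For a decrease, consider at most $n_s$ slots without arrivals. The server rests down to a level at which it may work, which happens at level 1 at the latest, and then completes a task. By periodicity and compactness, this has probability bounded below.

(b) The folded chain is irreducible and its transition matrix is continuous in $\lambda$. So its stationary law and normalized solutions of its Poisson equation are continuous in $\lambda$. In particular, $\Delta=\nu^\psi(\lambda)-\lambda$ is bounded away from zero on $J$. There is also a function $V$ of the folded state, bounded uniformly on $J$, such that $Q_k+k\Delta+V(\xi_k)$ is a martingale with bounded increments.

Azuma's inequality gives $Q_k/k\to-\Delta$ almost surely and $P(Q_k\ge Q_0)\le K'e^{-k/K'}$. Reaching $Q_0+L$ takes at least $L$ slots, so summing over $k\ge L$ proves the tail bound.

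Choose $L_0$ for which that bound is at most $1/2$. By (a), the first $L_0$ changes are all decreases with probability at least $K^{-L_0}$. After that, the queue stays below $Q_0$ with probability at least $1/2$. Enlarging $K$ completes (b). Part (c) is symmetric. ∎

*Proof of Lemma 2.* Let $A$ and $B$ be disjoint finite sets of states, with $A\neq\emptyset$. Let $n(\xi)$ be the mean number of visits to $B$, starting from $\xi\in A$, before the first return to $A$. For an irreducible recurrent chain,
$$\pi(B)=\sum_{\xi\in A}\pi(\xi)\,n(\xi).\tag{13}$$
Without recurrence, every invariant measure still satisfies (13) with "$\ge$" [17, §10.4].

Take $A=\{Q=q'\}$ and $B=\{Q=q\}$ with $q\ne q'$. Then $p(q)\le h\,n\,p(q')$. Here $h$ is the largest probability of hitting $q$ from $q'$ before returning, and $n$ is the largest mean time spent at $q$, starting there, before hitting $q'$.

Let $K$ be the constant of Lemma 1. An uninterrupted stay at $q$ has mean length at most $K$.

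- If $|q-q'|=1$, each stay ends at $q'$ with probability at least $1/K$, so $n\le K^2$. Iterating proves the first bound in (a), with a larger constant.
- If $\psi$ drains and $q'=x$, each stay is the last before hitting $x$ with probability at least $K^{-2}$. So $n\le K^3$, while $h\le Ke^{-(q-x-1)/K}$. This proves (b).
- If $\psi$ fills and $q'=y$, the same argument with directions reversed proves (c).

For the second bound in (a), it remains to treat $x+1<q<y$. Extend the stationary law of the folded chain periodically. This gives an invariant measure $\tilde\pi$ of the free chain with $\tilde\pi(Q=q)\le1$, whose entries are at least some $c>0$ on $J$.

Take $A=\{Q\in\{x+1,y\}\}$ and $B=\{Q=q\}$. An excursion from $A$ that visits $B$ stays in the block, so $n(\xi)$ is the same for $\mathbf X^\theta$ and for the free chain. The inequality for $\tilde\pi$ gives $n(\xi)\le1/c$. By (13), $p(q)\le(p(x+1)+p(y))/c$. The first bound in (a), applied to $p(x+1)$, finishes the proof. ∎

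### B. Proof of Lemma 3

*Approximating $f$.* Preimages of open intervals under $f$ are countable unions of compact sets. So $E=\bigcup_lA_l$, where each $A_l$ is compact and $|f-c_l|\le\delta/2$ on $A_l$ for some constant $c_l$. Let $\tilde f(\lambda)=c_l$ for the first $l$ with $\lambda\in A_l$. The compact sets
$$E_k=\bigcup_{l\le k}\big\{\lambda\in A_l:\operatorname{dist}(\lambda,A_1\cup\dots\cup A_{l-1})\ge1/k\big\}$$
increase to $E$, and $\tilde f$ is continuous on each of them.

Extend $\tilde f|_{E_k}$ continuously to $(0,\bar\nu^*)$, and truncate it to lie between $\mathscr U^*$ and $\mathscr U^{\max}$. Call the result $f_k$. On $E_k$ we have $f_k=f_{k+1}=\cdots$. Since the graph of $f$ lies in $\mathbb H$, we also have $|f_k-f|\le\delta/2$ there.

Choose increasing compact intervals $I_k\subset(0,\bar\nu^\dagger)$ with $E_k\subset\operatorname{int}I_k$, and put
$$D_k=(I_{k+1}\setminus\operatorname{int}I_k)\cup\big\{\lambda\in I_{k+1}:|f_{k+1}(\lambda)-f_k(\lambda)|\ge\delta2^{-k-1}\big\}.$$
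This set is compact and disjoint from $E_k$.

*Covering the remaining rates.* Write $T'$ as an increasing union of compact sets $T_k$ with $\bar\nu^\dagger\in T_1$. For each $l$, split every component of the open set $(0,\bar\nu^\dagger)\setminus(E_l\cup T_l)$ into a doubly infinite sequence of consecutive compact intervals. To each interval attach the interior of its union with its two neighbors.

List these pairs, for all $l$, as $Z_k\subset O_k$, $k\ge1$, with $Z_k$ compact and $O_k$ open. A rate outside $E\cup T'$ is covered for every $l$, so it lies in infinitely many $Z_k$. A rate in $E\cup T'$ belongs to $E_l\cup T_l$ for all large $l$, so it lies in only finitely many $O_k$.

*The sequence.* For $i\in\{2k-1,2k\}$ put $J_i=I_k$ and $g_i=f_k$, and define
$$G_{2k-1}=E_k\cup Z_k,\qquad C_{2k-1}=T_k\setminus O_k,$$
$$G_{2k}=E_k\setminus O_k,\qquad C_{2k}=T_k\cup Z_k\cup D_k.$$
Each pair $G_i,C_i$ is compact and disjoint, each $C_i$ contains $\bar\nu^\dagger$, and (a) holds.

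For (b), let $\lambda\in E$. It lies in only finitely many $D_k$. Let $k^*$ be the least index such that $\lambda\notin D_k$ for all $k\ge k^*$. For such $k$, the condition $\lambda\in I_{k+1}$ implies
$$\lambda\in I_k\quad\text{and}\quad|f_{k+1}(\lambda)-f_k(\lambda)|<\delta2^{-k-1}.$$
Backward induction from a large $k$ with $\lambda\in E_k$ gives $\lambda\in I_k$ and $|f_k(\lambda)-f(\lambda)|\le\delta$ for all $k\ge k^*$.

Take $i^*=2k^*-1$. If $k^*>1$, then $\lambda\in D_{k^*-1}\subset C_{i^*-1}$. ∎
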